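# The Minimax Error of Online Saddle Point Tracking with Decision-Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely an algorithm can follow the equilibrium points of a time-varying, constrained saddle point problem when it receives one stochastic gradient per round, sampled from the distribution that its own decision induces. Let $\Delta$ bound the drift of the equilibrium, let $\sigma^2$ bound the gradient variance, and let $\mu$ and $\kappa$ be the monotonicity modulus and condition number of the gradient map. The known guarantee for the primal-dual method has a drift term of order $\kappa^2\Delta$. We prove that, if one player has at least three variables, the minimax tracking error is
$$\kappa^{2/3}\Delta+(\sigma^2\Delta/\mu^2)^{1/3},$$
up to logarithms and a polynomial in the dimension. Attaining this rate requires randomization: every deterministic algorithm has error $\Omega(\kappa\Delta)$, even with exact gradients. When the constraints are inactive, the exponent $2/3$ improves to $1/2$, and no smaller exponent is valid in all dimensions. The upper bounds hold in expectation and in high probability, assuming only finite variance.

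## 1 Introduction

In competitive markets and strategic learning, a deployed decision changes the data on which later decisions are based. The environment also changes on its own, so decisions must be revised continually from a few observations. Wood and Dall'Anese [1] model this situation by the sequence of problems
$$\min_{x\in\mathcal X_t}\ \max_{y\in\mathcal Y_t}\ \mathbb E_{w\sim D_t(x,y)}[f_t(x,y,w)],\qquad t=0,1,\dots,\tag{1}$$
where $\mathcal X_t\subseteq\mathbb R^n$ and $\mathcal Y_t\subseteq\mathbb R^m$ are convex, $f_t$ is strongly-convex-strongly-concave, and $D_t$ maps decisions to distributions. The target at time $t$ is the *equilibrium point* $\bar z_t$, a saddle point for the distribution that it induces. Consecutive problems are linked only by the condition $\|\bar z_{t+1}-\bar z_t\|\le\Delta$.

The stochastic primal-dual method of [1] has an asymptotic error bound of order $\kappa^2\Delta+\nu/\mu$, where $\nu$ is a sub-Weibull noise scale. The condition number $\kappa$ is large when the players are strongly coupled. It also diverges as the decision dependence approaches the threshold that guarantees uniqueness. How much of this error is unavoidable?

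For a fixed problem, the extragradient method improves the dependence on $\kappa$ by evaluating the same operator twice. That is impossible here: $D_t$ is sampled at a single decision, and the next operator may be entirely different.

We determine the optimal rate. Writing $\hat L=\kappa\mu$ for the Lipschitz constant of the gradient map, it is
$$\left(\frac{(\sigma+\hat L\Delta)^2\,\Delta}{\mu^2}\right)^{1/3}\asymp\ \kappa^{2/3}\Delta+\left(\frac{\sigma^2\Delta}{\mu^2}\right)^{1/3}\tag{2}$$
up to logarithms and a polynomial in $d=n+m$, provided $\max\{n,m\}\ge3$. Thus poor conditioning costs as much as additional gradient noise of size $\hat L\Delta$.

### 1.1 Related Work

**Decision-Dependent Distributions.** Equilibrium points are the saddle point counterpart [2] of performatively stable points [3]. For drifting minimization problems, Cutler, Drusvyatskiy and Harchaoui [4] obtain error $O(\kappa\Delta+(\sigma^2\Delta/\mu^2)^{1/3})$ with the proximal stochastic gradient method, and they also treat decision dependence. Lee and Zrnic [5] bound the regret of retraining under drift. Our bounds cover constrained minimization as well, and improve the dependence on $\kappa$ in [4] in every fixed dimension.

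**Online Tracking.** Madden, Becker and Dall'Anese [6] prove an $\Omega(\sqrt\kappa\Delta)$ lower bound for minimization in infinite dimension. They match it with a noiseless method that repeatedly queries an old objective. Tracking bounds for games and variational inequalities appear in [7, 8]. The noise term in (2) is known to be necessary in closely related models [9, 10].

**Saddle Point Algorithms.** Single-call variants of extragradient [11] reuse a past gradient, and can behave very differently from extragradient when the game changes [12]. For a related class defined by one-point conditions, gradient descent has the optimal dimension-free rate [13]. Our improvement uses both randomness and finite dimension.

**Certificates and Stability.** We build on accuracy certificates [14], continuous exponential weights [15], and the majority rule of Nemirovski and Yudin [16]. From adaptive data analysis [17, 18] we take the principle that perturbing intermediate results limits selection bias. Low-regret cutting-plane methods [19, 20] and noisy cutting-plane methods [21] are related, but concern a fixed target.

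### 1.2 Contributions

*(c1) Online Algorithm.* We give a randomized algorithm that attains (2) with one sample per round. With inactive constraints it attains $\sqrt\kappa\,\Delta+(\sigma^2\Delta/\mu^2)^{1/3}$ (Theorem 3.3).

*(c2) Optimality.* We prove a lower bound matching (2), using quadratic objectives and a fixed, known constraint set. For inactive constraints, we prove a lower bound whose exponent tends to $1/2$ with the dimension (Theorem 4.1). Active constraints therefore make tracking polynomially harder.

*(c3) Necessity of Randomization.* Every algorithm whose decisions are deterministic functions of its observations has worst-case error $\Omega(\kappa\Delta)$ (Theorem 4.3).

These results concern the information supplied by a gradient oracle. The dimension factor in our upper bound is large, and we do not determine its optimal form. The algorithm computes means of log-concave densities, and we do not claim that it is practical.

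## 2 Equilibrium Points

Write $z=(x,y)\in\mathbb R^d$ and $\mathcal Z_t=\mathcal X_t\times\mathcal Y_t$, and define
$$g_t(z,w)=(\nabla_xf_t(z,w),-\nabla_yf_t(z,w)),\qquad G_t(z)=\mathbb E_{w\sim D_t(z)}\,g_t(z,w).$$

**Definition 1 (*Equilibrium Points*).** A point $\bar z_t\in\mathcal Z_t$ is an equilibrium point if it is a saddle point of $z\mapsto\mathbb E_{w\sim D_t(\bar z_t)}f_t(z,w)$ over $\mathcal Z_t$. Equivalently,
$$\langle G_t(\bar z_t),z-\bar z_t\rangle\ge0\quad\text{for all }z\in\mathcal Z_t.\tag{3}$$

### 2.1 Theoretical Framework

We use the assumptions of [1], except that compactness is dropped and sub-Weibull tails are replaced by a variance bound.

**Assumption 1 (*Curvature and Smoothness*).** Each $f_t(\cdot,w)$ is continuously differentiable and $\gamma$-strongly-convex-strongly-concave on $\mathbb R^d$. The map $g_t$ is $L$-Lipschitz in $z$ and in $w$.

**Assumption 2 (*Sensitivity*).** For all $z,z'\in\mathbb R^d$, $W_1(D_t(z),D_t(z'))\le\varepsilon\|z-z'\|$, where $\varepsilon L<\gamma$.

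**Assumption 3 (*Constraints and Drift*).** Each $\mathcal Z_t$ is nonempty, closed and convex, and $\|\bar z_{t+1}-\bar z_t\|\le\Delta$ for some $\Delta>0$.

**Assumption 4 (*Variance*).** For all $z$, $\mathbb E_{w\sim D_t(z)}\|g_t(z,w)-G_t(z)\|^2\le\sigma^2$.

**Lemma 2.1 (*Gradient Map* [1, 2]).** *The map $G_t$ is $(\gamma-\varepsilon L)$-strongly monotone and $(1+\varepsilon)L$-Lipschitz on $\mathbb R^d$. In particular, (3) has a unique solution.*

*Proof.* With the distribution frozen, the expected gradient map is $\gamma$-strongly monotone and $L$-Lipschitz. Replacing $D_t(z)$ by $D_t(z')$ changes its value by at most $\varepsilon L\|z-z'\|$. ∎

The sequence $(f_t,D_t,\mathcal Z_t)$ is fixed in advance. At time $t$, an algorithm chooses $z_t\in\mathbb R^d$ using its past observations and private randomness. It then observes $\mathcal Z_t$ and
$$H_t=g_t(z_t,w_t)=G_t(z_t)+\xi_t,$$
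where $w_t\sim D_t(z_t)$ is a fresh sample. This is the single-sample oracle of [1], and it is the algorithm's only access to $f_t$ and $D_t$. We do not require $z_t\in\mathcal Z_t$, since the set is revealed after the decision. The error is measured at the deployed point, so exploration is charged in full.

**Definition 2 (*Minimax Tracking Error*).** Fix $n,m,\mu,\kappa,\Delta,\sigma$, all known to the algorithm. Let $\mathcal C$ be the class of instances satisfying Assumptions 1–4 with $\gamma-\varepsilon L\ge\mu$ and $(1+\varepsilon)L\le\kappa\mu$. Let $\mathcal C^\circ$ be the subclass with *inactive constraints*, meaning $G_t(\bar z_t)=0$ for all $t$. Define
$$\mathfrak M(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\mathcal C}\ \limsup_{t\to\infty}\mathbb E\|z_t-\bar z_t\|,$$
and define $\mathfrak M(\mathcal C^\circ)$ likewise.

Throughout, we write
$$\mathcal E_\beta=\kappa^\beta\Delta+(\sigma^2\Delta/\mu^2)^{1/3},\qquad \Lambda=\log\big(2d\kappa+\sigma/(\mu\Delta)\big).$$

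## 3 Online Algorithms

For any $p\in\mathcal Z_t$, inequality (3) and strong monotonicity give
$$\langle H_t,p-\bar z_t\rangle\ge\mu\|z_t-\bar z_t\|^2+\langle G_t(z_t)-G_t(\bar z_t),p-z_t\rangle+\langle\xi_t,p-\bar z_t\rangle.\tag{4}$$
Extragradient removes the middle term by querying again at a projected point $p$. We instead draw $z_t$ from a small cube, compute $p$ afterwards, and keep the round only if $z_t$ lies in a slightly smaller cube centered at $p$. The middle term then acts as centered noise.

A hierarchy of time scales next chooses weights that make the weighted sum of the left sides of (4) small. These weights are chosen after seeing the data, so they could correlate with the noise. To limit this correlation, we compute them only from randomly masked vectors.

### 3.1 A Multiscale Primal-Dual Scheme

For $\mathcal C$, take $\beta=2/3$. For $\mathcal C^\circ$, take $\beta=1/2$ and replace every $\mathcal Z_t$ by $\mathbb R^d$, which does not change the equilibria. Let $\tau_0>0$ be a sufficiently small absolute constant, and set
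$$\tau=\tau_0/\Lambda,\qquad M=\lceil d/\tau^4\rceil,\qquad\Theta=\mathcal E_\beta/\Delta,\qquad Q=2000.$$
Let $T=M^J$ be the least power of $M$ with $T\ge M^5\Theta$. Since $1\le\Theta\le e^\Lambda$, we have $J\le7\Lambda$. In a unit of length to be specified in Section 3.2, put
$$r_j=QM^j/T,\qquad\ell=1/r_0,\qquad\rho=dr_0/\tau,\qquad\alpha_j=1-(4j+1)\tau.$$
For small $\tau_0$, we have $\alpha_J\ge0.9$ and $J+1\le1/\tau$.

To *mask* a vector $S$ means to form $\tilde S=S+\zeta$, where $\zeta$ is drawn afresh, uniformly from the centered cube of half-side $\tau\ell/(M\sqrt d)$. Thus $\|\zeta\|\le\tau\ell/M$.

A *block of level $j$* takes a center $c$ and occupies $M^j$ consecutive rounds. It returns a vector $S$ and a weight $a_t\in[0,1]$ for each of its rounds.

**Level 0.** Deploy $z_t$ drawn uniformly from $c+[-\rho,\rho]^d$, and mask the reply to obtain $\tilde H_t$.

1. If $\operatorname{dist}(c,\mathcal Z_t)\ge r_0$, let $p_t=\Pi_{\mathcal Z_t}(c)$. Return $a_t=0$ and $S=\ell(c-p_t)/\|c-p_t\|$.
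2. Otherwise, let $\theta_t$ be the largest number in $(0,1]$ for which
$$p_t=\Pi_{\mathcal Z_t}(c-\theta_tr_0^2\tilde H_t)$$
satisfies $\|p_t-c\|\le r_0$. If $\|z_t-p_t\|_\infty\le\rho-r_0$, *accept* the round and return
$$a_t=\theta_t,\qquad S=(c-p_t)/r_0^2+\theta_t(H_t-\tilde H_t).$$
If not, *reject* it and return $a_t=0$, $S=0$.

**Level $j+1$.** Let $\mathcal B$ be the ball of radius $r_{j+1}$ around $c$, and let $\eta=\tau/2700$. For $i=1,\dots,M$:

1. Let $c^i$ be the mean of the density on $\mathcal B$ proportional to $\exp\big(\eta\sum_{l<i}\min\{1,X_l(u)\}\big)$.
2. Run a block of level $j$ with center $c^i$. Mask its vector $S_i$, and define the affine function $X_i(u)=M^{-j}\langle\tilde S_i,c^i-u\rangle$.

Then choose the vector $b\in[0,1]^M$ of least norm satisfying
$$\Big\|\sum_ib_i\tilde S_i\Big\|\le\ell,\qquad\sum_ib_i\big(X_i(c)-\alpha_j\big)\le-(\alpha_j-\tau)M.\tag{5}$$
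Return $S=\sum_ib_iS_i$, and multiply the weights of the $i$th sub-block by $b_i$.

Note that $S$ is formed from the unmasked vectors. The next lemma will show that (5) is feasible.

**Lemma 3.1 (*Truncated Regret*).** *If $\|\tilde S_i\|\le2\ell$ for all $i$, then $\Phi(u):=\sum_{i=1}^M\min\{1,X_i(u)\}\le\tau M$ for all $u\in\mathcal B$.*

*Proof.* The $i$th density is log-concave, so under it $X=X_i(u)$ is a centered log-concave variable. Such a variable has $\mathbb P(X\le0)\ge1/e$. Unless it is constant, its density is at most the reciprocal of its standard deviation [22, Lemmas 5.4 and 5.5].

We use $e^s\le1+s+s^2$ for $s\le1$. If the standard deviation is at most 30, this gives $\mathbb Ee^{\eta\min\{1,X\}}\le1+900\eta^2$. Otherwise $\mathbb P(X\le-3)\ge1/e-1/10>1/4$, and
$$\mathbb Ee^{\eta\min\{1,X\}}\le\tfrac34e^\eta+\tfrac14e^{-3\eta}\le1+3\eta^2.$$
Multiplying these bounds over $i$ shows that the uniform average of $e^{\eta\Phi}$ over $\mathcal B$ is at most $e^{900\eta^2M}$.

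On $\mathcal B$ we have $|X_i|\le4M$, so the concave function $\Phi$ takes values in $[-4M^2,M]$. Fix $u\in\mathcal B$ and let $s=1/(5M^2)$. Then $\Phi\ge\Phi(u)-1$ on $(1-s)u+s\mathcal B$, a set of relative volume $s^d$. Hence
$$\Phi(u)\le1+900\eta M+\frac{d\log(5M^2)}{\eta}.$$
Since $\log(5M^2)\le13/\tau$ and $M\ge d/\tau^4$, each term is at most $\tau M/3$ for small $\tau_0$. ∎

**Proposition 3.2 (*Pathwise Certificate*).** *For arbitrary replies $H_t$, every block of level $j\le J$ is well defined and has $\|S\|\le(1+\tau)\ell$. Suppose also that the drift is at most $\tau r_0/M$. Let $I$ be the block's set of rounds, $\bar z_I$ the equilibrium in its first round, and $N_I$ its number of rejections. Then*
$$\sum_{t\in I}a_t\big(\langle H_t,p_t-\bar z_t\rangle-1\big)\le\langle S,c-\bar z_I\rangle-\alpha_jM^j+N_I.\tag{6}$$

*Proof.* We use induction on $j$. At level 0, the norm bound is immediate. In case 1, the projection inequality gives $\langle S,c-\bar z_t\rangle\ge\ell r_0=1$, so (6) holds. For a rejected round, (6) reads $0\le1-\alpha_0$.

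For an accepted round, write $\zeta=\tilde H_t-H_t$. The projection inequality gives
$$\theta_t\langle H_t,p_t-\bar z_t\rangle\le\langle S,p_t-\bar z_t\rangle=\langle S,c-\bar z_t\rangle-\frac{\|c-p_t\|^2}{r_0^2}+\theta_t\langle\zeta,c-p_t\rangle.$$
The last term is at most $\tau$. By continuity, either $\theta_t=1$ or $\|c-p_t\|=r_0$. Thus $\theta_t+\|c-p_t\|^2/r_0^2\ge1$, and (6) follows.

Now consider level $j+1$. By induction $\|\tilde S_i\|\le2\ell$, so Lemma 3.1 gives, for each $u\in\mathcal B$,
$$\min_{b\in[0,1]^M}\sum_ib_i(X_i(u)-\alpha_j)=\sum_i\min\{\alpha_j,X_i(u)\}-\alpha_jM\le-(\alpha_j-\tau)M.$$
By the minimax theorem, a single $b'$ achieves this bound for all $u\in\mathcal B$. Put $S'=\sum_ib'_i\tilde S_i$. Maximizing over $u$ yields
$$\sum_ib'_i(X_i(c)-\alpha_j)+M\|S'\|/\ell\le-(\alpha_j-\tau)M.$$
If $\|S'\|\le\ell$, then $b'$ satisfies (5). Otherwise $b'\ell/\|S'\|$ does, because it makes the second sum in (5) at most $-M$. So $b$ exists, and $\|S\|\le\ell+M\cdot\tau\ell/M$.

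Let $I_i$ be the $i$th sub-block and $\zeta_i=\tilde S_i-S_i$. Then
$$\langle S_i,c^i-\bar z_{I_i}\rangle=\langle S_i,c-\bar z_I\rangle+M^jX_i(c)-\langle\zeta_i,c^i-c\rangle+\langle S_i,\bar z_I-\bar z_{I_i}\rangle.$$
The last two terms have absolute values at most $\tau M^j$ and $2\tau M^j$. Multiply (6) for sub-block $i$ by $b_i$, sum over $i$, and apply (5). This gives (6) with $\alpha_{j+1}=\alpha_j-4\tau$. ∎

### 3.2 A Stochastic Tracking Algorithm

Fix an integer $k\ge1$, and let $R=100kM^2T\Delta$.

A *run* with center $c$ and radius $r\ge R$ is a block of level $J$ centered at $c$. It is executed with lengths measured in units of $r/100$ and gradients in units of $\mu r/100$. If its weights satisfy $\sum_ta_t\ge T/2$, the run returns the point $\sum_ta_tz_t/\sum_ta_t$. Otherwise it returns nothing.

The algorithm starts from $(c,r)=(z^{\rm init},R)$, with $z^{\rm init}$ arbitrary, and repeats the following *stage*.

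1. Perform $k$ consecutive runs with the current $(c,r)$.
2. If some returned point has more than $k/2$ of the returned points within distance $r/8$, the stage *succeeds*. Replace $c$ by the first such point, and replace $r$ by $\max\{R,r/2\}$.
3. Otherwise keep $c$ and double $r$.

**Theorem 3.3 (*Randomized Tracking*).** *Consider an instance in $\mathcal C$ with $\beta=2/3$, or in $\mathcal C^\circ$ with $\beta=1/2$. For an absolute constant $C$, we have $R\le Ck(d\Lambda^4)^8\mathcal E_\beta$. Set*
$$\Omega_t=200\left(R+0.7^{\lfloor t/(kT)\rfloor}\,\frac{\|z^{\rm init}-\bar z_0\|^2}{R}\right).$$
*The following hold for every $t\ge0$.*

1. ***Expectation.*** *We have $(\mathbb E\|z_t-\bar z_t\|^k)^{1/k}\le\Omega_t$. In particular, taking $k=1$,*
$$\mathfrak M(\mathcal C)=O\big((d\Lambda^4)^8\mathcal E_{2/3}\big),\qquad\mathfrak M(\mathcal C^\circ)=O\big((d\Lambda^4)^8\mathcal E_{1/2}\big).$$
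2. ***High Probability.*** *If $\delta\in(0,1)$ and $k=\lceil\log(1/\delta)\rceil$, then $\mathbb P(\|z_t-\bar z_t\|\le3\Omega_t)\ge1-\delta$.*

No bound on the gradients, the multipliers, or the diameter of $\mathcal Z_t$ is needed. The steady-state bound depends only logarithmically on $1/\delta$, although the noise may be heavy-tailed.

The proof rests on three lemmas about a single run. In them we condition on the history before the run and use the run's units. In these units, $G_t$ is 1-strongly monotone and $\kappa$-Lipschitz. Because $r/100\ge M^2T\Delta$, the drift is at most $1/(M^2T)\le\tau r_0/M$, so Proposition 3.2 applies. The rescaled noise level, still written $\sigma$, is at most $\Theta^{3/2}/T$. Hence $\sigma^2\le\Theta$.

Define
$$h=\sqrt d\rho,\qquad K=M^2r_0,\qquad\lambda=M^4r_0,\qquad\iota=Q/M\le Q\tau_0^4\le1.$$
Since $\ell h=d^{3/2}/\tau\le M^{3/2}$ and $T\ge M^5\Theta$,
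$$\max\{h,\ K,\ K\ell h,\ 1/T,\ (\ell h)^2/T\}\le\lambda\le\iota/\Theta.\tag{7}$$

Let $I$ be the set of rounds of the run, $c_t$ the level-0 center in round $t$, and $a_t$ the final weight. All points $c_t$ and $z_t$ lie within $2Q$ of $c$, and so does $p_t$ in accepted rounds. Put
$$E=\|c-\bar z_I\|,\qquad B=E+3Q.$$
Each of these points is within $B$ of $\bar z_t$.

The *record* of the run consists of all masked vectors and all acceptance indicators. By construction, it determines every center, every weight, and every $p_t$. Moreover, the vector of each block is the weighted sum of that block's replies, plus a vector determined by the record. Let $\mathcal T_t$ consist of the record and the pairs $(z_s,H_s)$ for $s\in I\setminus\{t\}$.

**Lemma 3.4 (*Stability*).** *Condition on everything before round $t$ and on $(z_t,H_t)$. If the run uses a fixed vector $H'$ in place of $H_t$, the law of $\mathcal T_t$ changes by at most $K\|H_t-H'\|$ in total variation.*

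*Proof.* Generate the entries of $\mathcal T_t$ in chronological order. Given equal earlier entries, the next entry has the same law in both processes, with $J+1$ exceptions. These are $\tilde H_t$ and the masked vectors of the blocks of levels $0,\dots,J-1$ that contain $t$.

At each exception, the two unmasked vectors differ by $a(H_t-H')$ for some $a\in[0,1]$. Shifting the uniform law on a cube of half-side $s$ by $v$ changes it by at most $\sqrt d\|v\|/(2s)$ in total variation. Coupling the entries one at a time gives the bound
$$(J+1)\frac{dMr_0}{2\tau}\|H_t-H'\|\le K\|H_t-H'\|.\qquad∎$$

The two noise terms suggested by (4), and their total, are
$$\psi_t=a_t\langle G_t(c_t)-G_t(\bar z_t),p_t-z_t\rangle,\qquad\chi_t=a_t\langle\xi_t,p_t-\bar z_t\rangle,\qquad\Xi=\sum_{t\in I}(\psi_t+\chi_t).$$
Since $a_t$ depends on later rounds, these are not martingale differences.

**Lemma 3.5 (*Weighted Noise*).** *Let $\Xi_0=BT/(100Q)$. Then $\mathbb P(\Xi\le-\Xi_0)\le C\iota$ for an absolute constant $C$.*

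*Proof.* *Step 1: envelopes.* We have $|\chi_t|\le B\|\xi_t\|$. Put $U_t=\kappa h+\|\xi_t\|$, so that $\|H_t-G_t(c_t)\|\le U_t$. We claim that $|\psi_t|\le Y_t$ for a function $Y_t$ of $\xi_t$ satisfying
$$K\,\mathbb E[Y_tU_t]\le8B\iota,\qquad\mathbb EY_t^2\le16B^2\iota T.\tag{8}$$
Note that $\|p_t-z_t\|\le h$ whenever $a_t>0$.

If $\beta=2/3$, take $Y_t=B\kappa h$. Here $\kappa\le\Theta^{3/2}$, so (7) gives $\kappa h\le\sqrt\Theta$ and $\mathbb EU_t\le2\sqrt\Theta$. Both bounds in (8) follow from (7).

If $\beta=1/2$, then $G_t(\bar z_t)=0$ and there is no projection, so $\theta_t\|\tilde H_t\|\le\ell$. Consequently $a_t\|G_t(c_t)\|\le2\ell+U_t$, and we take $Y_t=2\ell h+hU_t$. Now $\kappa\le\Theta^2$, so $\mathbb EU_t^2\le4\Theta^2$. By (7),
$$K\,\mathbb E[Y_tU_t]\le4\lambda\Theta+4\lambda^2\Theta^2\le8\iota,\qquad\mathbb EY_t^2/T\le8\lambda+8\lambda^2\Theta^2\le16\iota.$$

The bound on $\chi_t$ remains valid when $H_t$ is replaced by any vector. The bound on $\psi_t$ remains valid when $H_t$ is replaced by $G_t(c_t)$.

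*Step 2: bias.* Let $\varphi_t$ be any function of $\mathcal T_t$ with values in $[0,1]$.

First replace $H_t$ by $G_t(z_t)$. In this modified process, $\mathcal T_t$ is independent of $\xi_t$ given $z_t$ and the past. Hence $\varphi_t\chi_t$ has mean zero. Returning to the actual process by Lemma 3.4,
$$|\mathbb E[\varphi_t\chi_t]|\le2\,\mathbb E\big[B\|\xi_t\|\cdot K\|\xi_t\|\big]\le2B\iota.$$

Next replace $H_t$ by $G_t(c_t)$. Given the past, $\tilde H_t$ and $p_t$ are now independent of $z_t$, and $z_t$ affects $\mathcal T_t$ only through the acceptance indicator. The acceptance cube lies inside the sampling cube because $\|p_t-c_t\|\le r_0$. Therefore, conditional on $\mathcal T_t$ and on acceptance, $z_t$ is uniform on a cube centered at $p_t$. So $\varphi_t\psi_t$ has mean zero in this process. In the actual process, Lemma 3.4 and (8) give
$$|\mathbb E[\varphi_t\psi_t]|\le2K\,\mathbb E[Y_tU_t]\le16B\iota.$$

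*Step 3: the tail.* Let $\varphi(s)=\min\{1,\max\{0,-s/\Xi_0\}\}$, and choose $\varphi_t=\varphi(\Xi-\psi_t-\chi_t)$. This is a function of $\mathcal T_t$. Since $\varphi$ is $(1/\Xi_0)$-Lipschitz,
$$\begin{aligned}\Xi_0\,\mathbb P(\Xi\le-\Xi_0)&\le\mathbb E[-\varphi(\Xi)\Xi]\\&\le\sum_{t\in I}\Big(|\mathbb E[\varphi_t(\psi_t+\chi_t)]|+\mathbb E(\psi_t+\chi_t)^2/\Xi_0\Big)\\&\le18B\iota T+34B^2\iota T^2/\Xi_0.\end{aligned}$$
Dividing by $\Xi_0$ proves the lemma. ∎

**Lemma 3.6 (*Accuracy of a Run*).** *Fix an absolute constant $\pi_0>0$. If $\tau_0$ is small enough, then with probability at least $1-\pi_0$ a run has both of the following properties, stated in the original units:*

1. *If $\|c-\bar z_I\|\le2r$, it returns a point.*
2. *Any point it returns is within $r/20$ of $\bar z_I$.*

*In all cases, its deployed and returned points are within $40r$ of $c$.*

*Proof.* The last claim restates the bound $2Q$. A rejection requires $\|z_t-c_t\|_\infty>\rho-2r_0$, which has probability at most $2dr_0/\rho=2\tau$. Hence $\mathbb P(N_I>T/20)\le40\tau$. Together with Lemma 3.5, this shows that $N_I\le T/20$ and $\Xi>-\Xi_0$ with probability at least $1-\pi_0$. We work on this event, in the units of the run.

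Apply (4) with $p=p_t$. In an accepted round, replacing $G_t(z_t)$ by $G_t(c_t)$ in the middle term costs at most $\kappa h^2\le\Theta^2\lambda^2\le0.01$. Thus
$$\sum_ta_t\langle H_t,p_t-\bar z_t\rangle\ge\sum_ta_t\|z_t-\bar z_t\|^2+\Xi-0.01\,T.$$
Let $A=\sum_ta_t/T$. Combining this with (6), $\alpha_J\ge0.9$ and $\|S\|\le2T/Q$ gives
$$0\le\frac1T\sum_ta_t\|z_t-\bar z_t\|^2\le A-0.8+\frac{3E}{Q}.\tag{9}$$
If $E\le Q/10$, which is the hypothesis of property 1, then (9) forces $A\ge1/2$.

Now suppose $A\ge1/2$, and let $E'$ be the distance from the returned point to $\bar z_I$. The total drift during the run is at most 1. Jensen's inequality and (9) give $E'\le1+\sqrt{1+6E/Q}$. Also $E\le2Q+E'$. Together these imply $E'\le5$, which is property 2. ∎

*Proof of Theorem 3.3.* The bound on $R$ follows from $T\le M^6\Theta$.

We return to the original units. At the start of a stage, let $E$ be the distance from $c$ to the current equilibrium, and define
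$$V=\begin{cases}r,&E\le r,\\4E^2/r,&E>r.\end{cases}$$
Primes denote values at the start of the next stage. The equilibrium moves by at most $r/100$ during a stage. Hence every tracking error in the stage is at most $E+41r\le42V$. Likewise $E'\le E+41r$ and $r/2\le r'\le2r$. It follows that $V'\le C_1V$ always, where $C_1=8\cdot42^2$.

Apply Lemma 3.6 with $\pi_0=(20C_1)^{-2}$. Call a stage *good* if more than $k/2$ of its runs have both properties. The lemma holds conditionally on the past, so the conditional probability that a stage is not good is at most $2^k\pi_0^{k/2}=(10C_1)^{-k}$.

Consider a good stage. Any point returned by a run with both properties is within $r/20+r/100\le r/16$ of the equilibrium at the start of the next stage. In particular, the stage succeeds if $E\le r$. There are two cases.

- If the stage succeeds, the new center is within $r/8$ of such a point. Then $E'\le3r/16\le r'$, so $V'=r'\le R+V/2$.
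- If it fails, then $E>r$, $r'=2r$ and $E'\le1.01E$. Hence $V'\le0.6V$.

By Minkowski's inequality,
$$\|V'\|_{L^k}\le0.6\|V\|_{L^k}+R+C_1(10C_1)^{-1}\|V\|_{L^k}=0.7\|V\|_{L^k}+R.$$
Initially $V\le R+4\|z^{\rm init}-\bar z_0\|^2/R$. Iterating and multiplying by 42 proves part 1. Markov's inequality for the $k$th moment gives part 2. ∎

## 4 Lower Bounds on the Tracking Error

We now show that the exponents in Theorem 3.3 cannot be improved. In this section, $c$, $C$ and $\kappa_0$ denote positive absolute constants.

**Theorem 4.1 (*Randomized Lower Bounds*).** *Let $\kappa\ge\kappa_0$ and $n_*=\max\{n,m\}$.*

1. ***Active Constraints.*** *If $n_*\ge3$, then*
$$\mathfrak M(\mathcal C)\ge c\left(\frac{\kappa^{2/3}\Delta}{(\log\kappa)^{1/3}}+\Big(\frac{\sigma^2\Delta}{\mu^2}\Big)^{1/3}\right).$$
2. ***Inactive Constraints.*** *If $n_*\ge2$, then $\mathfrak M(\mathcal C^\circ)\ge c\,\mathcal E_{1/2-1/(2n_*)}$. In particular, $\mathfrak M(\mathcal C^\circ)=\Omega(\mathcal E_{1/2})$ when $n_*\ge\log\kappa$.*

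*Both bounds hold with a fixed compact constraint set known to the algorithm.*

Part 1 and Theorem 3.3 together establish the rate (2).

Our instances take $\varepsilon=0$ and $L=\kappa\mu$, but the bounds transfer to any prescribed $(\gamma,L,\varepsilon)$ with $\varepsilon L<\gamma\le L/2$. Start from an instance with modulus $\gamma-\varepsilon L$, Lipschitz constant $L/2$ and additive noise $\xi$. Add $\frac{\varepsilon L}2(\|x\|^2-\|y\|^2)+L\langle w,(x,-y)\rangle$ to its noiseless objective, and let $D_t(z)$ be the law of $-\varepsilon z+\xi/L$. The equilibria and oracle replies are unchanged.

The proof uses a two-point testing argument. Write $\mathrm{Hel}^2(P,P')=1-\int\sqrt{dP\,dP'}$, which is at most the total variation distance. Let $e_1$ be the first coordinate vector.

**Lemma 4.2 (*Testing Reduction*).** *Let $N\ge1$ be an integer and $r=N\Delta/2$. For each $v\in[-r,r]$, let $P_v$ be a distribution over admissible single-round problems, all with the same constraint set. Suppose that:*

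1. *under $P_v$, the equilibrium is within $\Delta/4$ of $ve_1$;*
2. *at every query with $\|z\|\le(N+2)r$, the laws of the reply under $P_v$ and $P_{-v}$ satisfy $\mathrm{Hel}^2\le1/(100N)$.*

*Then every algorithm has $\limsup_t\mathbb E\|z_t-\bar z_t\|\ge r/10$ on some fixed sequence of these problems with drift at most $\Delta$.*

*Proof.* Divide time into periods of length $2N$, and give each period an independent uniform sign $s$. In round $i=0,\dots,2N-1$ of the period, draw a problem independently from $P_v$ with $v=s\frac\Delta2\min\{i,2N-i\}$. The drift is at most $\Delta$.

Fix a period, and condition on the earlier history and the algorithm's private randomness. Consider a censored execution in which queries of norm greater than $(N+2)r$ receive no reply. The laws of its first $N$ replies under the two signs have Hellinger affinity at least $(1-1/(100N))^N\ge0.99$. Their total variation distance is therefore at most $0.15$. So, with probability at least $0.4$, its query $z$ in round $N$ satisfies $s\langle z,e_1\rangle\le0$.

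The censored and actual executions agree until the first large query. Hence, in the actual execution, one of two events has probability at least $0.2$:

- The query in round $N$ satisfies $s\langle z,e_1\rangle\le0$. Its error is then at least $r/2$.
- One of the first $N$ queries is large. Its error is then at least $Nr$.

In either case, some round of the period has $\mathbb E\min\{\|z_t-\bar z_t\|,Nr\}\ge r/10$. The reverse Fatou lemma, applied to this bounded loss and the random problem sequence, yields a fixed sequence with the stated property. ∎

*Proof of Theorem 4.1.* We may exchange the players by negating the objective. Unused coordinates receive the terms $\frac\mu2x_i^2$ or $-\frac\mu2y_i^2$. Unspecified constraint sets are large balls. It suffices to prove each term of each bound separately.

*The noise term.* Use the gradient map $\mu(z-ve_1)$, with $\mathcal N(0,\sigma^2)$ noise in the first coordinate. Then $\mathrm{Hel}^2\le\mu^2r^2/(2\sigma^2)$, so Lemma 4.2 applies with $N=\lfloor c(\sigma/(\mu\Delta))^{2/3}\rfloor$. If this integer is zero, the noise term is $O(\Delta)$ and is absorbed by the terms below.

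*Active constraints.* Take $x\in[-2r,2r]$, and take $y$ in the centered ball of radius $a=\Delta/8$ in $\mathbb R^3$. Draw independently:

- $W$ uniform on $\{\Gamma\le\|W\|\le2\Gamma\}\subset\mathbb R^3$, where $\Gamma$ will be large;
- $b\in\mathbb R^3$ with independent coordinates of density $\cos^2(\pi s/2)$ on $[-1,1]$;
- $u$ uniform on $[-\Delta/16,\Delta/16]$.

Let $q(W)=aW/\|W\|$, and define the noiseless objective
$$f(x,y)=\frac\mu2(x-v-u)^2+\frac L4\,x\,\langle b,y-q(W)\rangle-\frac\mu2\|y\|^2+\langle W,y\rangle.$$
It is $\mu$-strongly-convex-strongly-concave, and its gradient map is $L$-Lipschitz.

For large $\Gamma$, the equilibrium satisfies $\bar y=q(W+\frac L4\bar xb)$. Hence $\bar y-q(W)\to0$ uniformly as $\Gamma\to\infty$. Also, $\bar x$ is the projection of $v+u-\frac\kappa4\langle b,\bar y-q(W)\rangle$ onto $[-2r,2r]$. So $|\bar x-v|\le\Delta/8$ for large $\Gamma$, and condition 1 of Lemma 4.2 holds.

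With $W'=W+\frac L4xb$, the reply at $(x,y)$ is
$$\Big(\mu(x-v-u)+\tfrac L4\langle b,y-q(W)\rangle,\ \ \mu y-W'\Big).$$
We make two changes to it. Each alters its law by $o(1)$ in total variation as $\Gamma\to\infty$, uniformly over $v$ and over bounded queries. First replace $q(W)$ by $q(W')$; given $(W,b)$, this shifts the uniform variable $\mu u$ by $o(1)$. Then replace $W'$ by $W$; given $(b,u)$, their laws differ by a bounded translation of a growing shell. The result is
$$\Big(\mu(x-v-u)+\tfrac L4\langle b,y-q\rangle,\ \ \mu y-W\Big),\qquad q=q(W).$$

Condition on $W$, on $u$, and on all coordinates of $b$ except one at which $|y_i-q_i|$ is largest. Changing $v$ to $-v$ amounts to shifting the remaining coordinate by at most $8\sqrt3\,r/(\kappa\|y-q\|)$. The square root of its density has a derivative with squared $L^2$ norm $\pi^2/4$. Thus a shift by $s$ gives $\mathrm{Hel}^2\le\pi^2s^2/8$. By joint convexity, the simplified replies satisfy
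$$\mathrm{Hel}^2\le\mathbb E\min\{1,\ s_0^2/\|y-q\|^2\},\qquad s_0=16r/\kappa.$$

The point $q$ is uniform on the sphere of radius $a$. A ball of radius $s$ meets this sphere inside a cap of chordal radius $2s$, so $\mathbb P(\|y-q\|\le s)\le s^2/a^2$. When $s_0\le a$, integration gives
$$\mathrm{Hel}^2\le\frac{s_0^2}{a^2}\Big(1+2\log\frac a{s_0}\Big)\le\frac{CN^2\log\kappa}{\kappa^2}.$$
Take $N=\lfloor c(\kappa^2/\log\kappa)^{1/3}\rfloor$, so that this is at most $1/(200N)$. Then take $\Gamma$ large. Condition 2 holds, and part 1 follows.

*Inactive constraints.* Assume $n=n_*$ and write $x=(x_1,x')$. Let $\vartheta$ be a radial function with a fixed smooth profile, equal to 1 on the ball of radius $1/2$ and to 0 outside the unit ball. For a sufficiently large absolute constant $C_2$, the function
$$\phi_v(\omega)=\tfrac12\|\omega\|^2-v\,\omega_1\,\vartheta\big(\omega/(C_2r)\big),\qquad\omega\in\mathbb R^n,$$
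has Hessian between $\frac12I$ and $\frac32I$, and its minimizer is $ve_1$.

Draw $q$ uniformly from the centered ball of radius $\Delta/4$ in $\mathbb R^{n-1}$, and set
$$f(x,y)=2\mu\,\phi_v\big(x_1,\sqrt{\kappa/3}\,(x'-q)\big)-\frac\mu2\|y\|^2.$$
This objective is admissible, and its gradient vanishes at $x=(v,q)$, $y=0$.

The reply depends on $v$ only if $\|x'-q\|\le C_2r\sqrt{3/\kappa}$. For any query, this event has probability at most $(CN/\sqrt\kappa)^{n-1}$. With $N=\lfloor c\kappa^{(n-1)/(2n)}\rfloor$, that probability is at most $1/(100N)$. Lemma 4.2 gives part 2. ∎

The instance for part 1 explains the term $\hat L\Delta$ in (2). The constraint holds $\bar y_t$ at a fresh random boundary point, which a query typically misses by order $\Delta$. The coupling turns this miss into noise of order $\hat L\Delta$ in the other player's gradient.

Finally, the exponent $2/3$ is out of reach without randomization.

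**Theorem 4.3 (*Deterministic Lower Bound*).** *Let $n,m\ge1$ and $\kappa\ge12$. For every deterministic algorithm, there is a noiseless instance in $\mathcal C^\circ$ with quadratic objectives on which*
$$\limsup_{t\to\infty}\|z_t-\bar z_t\|\ge\kappa\Delta/48.$$

*Proof.* Padding as before, assume $n=m=1$, and identify $\mathbb R^2$ with $\mathbb C$. If $\operatorname{Re}\alpha\ge\mu$ and $|\alpha|\le L$, then $z\mapsto\alpha(z-\bar z)$ is the gradient map of an admissible quadratic objective. Taking $\alpha=H/(z-\bar z)$ shows that a reply $H$ at $z\ne\bar z$ is consistent with the equilibrium $\bar z$ whenever
$$\langle H,z-\bar z\rangle\ge\mu\|z-\bar z\|^2,\qquad\|H\|\le L\|z-\bar z\|.\tag{10}$$

We construct two instances that give the same replies. In round $t$, let $v=\min\{t\Delta/2,\kappa\Delta/48\}$. Given the query $z=(x,y)$, choose $q\in\{\pm\Delta/4\}$ so that $s=y-q$ has $|s|\ge\Delta/4$. The two candidate equilibria are $\bar z^\pm=(\pm v,q)$. Both trajectories have drift at most $\Delta$. Let $\varrho=\min_\pm\|z-\bar z^\pm\|$, and reply with
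$$H=\big(3\mu x,\ \tfrac12L\varrho\operatorname{sign}s\big).$$

By symmetry, assume $x\ge0$. Then $\varrho\ge\max\{|x-v|,|s|\}$. Since $3\mu v\le L|s|/4$ and $3\mu\le L/4$,
$$\|H\|\le3\mu(v+\varrho)+L\varrho/2\le L\varrho.$$
The quantity $(x\mp v)^2-3x(x\mp v)$ equals $(v-x)(2x+v)$ or $(x+v)(v-2x)$, according to the sign. Both are at most $3v\varrho$. Hence
$$\langle H,z-\bar z^\pm\rangle-\mu\|z-\bar z^\pm\|^2\ge\tfrac12L\varrho|s|-3\mu v\varrho-\mu s^2\ge0.$$
So (10) holds for both signs.

Because the algorithm is deterministic, this procedure defines two fixed problem sequences on which it makes identical decisions. In every round, one of the two equilibria is at distance at least $v$ from the decision. One sign has this property infinitely often. ∎

## References

[1] K. Wood and E. Dall'Anese. Online saddle point tracking with decision-dependent data. arXiv:2212.02693, 2022.

[2] K. Wood and E. Dall'Anese. Stochastic saddle point problems with decision-dependent distributions. *SIAM J. Optim.*, 2023.

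[3] J. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt. Performative prediction. *ICML*, 2020.

[4] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui. Stochastic optimization under distributional drift. *JMLR*, 2023.

[5] J. Lee and T. Zrnic. Partially performative prediction. arXiv:2606.07890, 2026.

[6] L. Madden, S. Becker, and E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. *J. Optim. Theory Appl.*, 2021.

[7] B. Duvocelle, P. Mertikopoulos, M. Staudigl, and D. Vermeulen. Multi-agent online learning in time-varying games. *Math. Oper. Res.*, 2023.

[8] H. Hadiji, S. Sachs, and C. Guzmán. Tracking solutions of time-varying variational inequalities. arXiv:2406.14059.

[9] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 2015.

[10] S. Khodadadian. Stochastic tracking of drifting affine fixed points. arXiv:2610.25699, 2026.

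[11] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos. On the convergence of single-call stochastic extra-gradient methods. *NeurIPS*, 2019.

[12] Y. Feng et al. On the last-iterate convergence in time-varying zero-sum games: Extra gradient succeeds where optimism fails. *NeurIPS*, 2023.

[13] C. Guille-Escuret et al. Gradient descent is optimal under lower restricted secant inequality and upper error bound. *NeurIPS*, 2022.

[14] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.*, 2010.

[15] E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

[16] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] C. Dwork et al. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.

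[18] R. Bassily et al. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

[19] S. Gollapudi et al. Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*, 2021.

[20] A. Gupta et al. Optimal and efficient online inverse optimization. arXiv:2610.08735, 2026.

[21] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[22] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
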